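\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\M}{\mathsf{M}}
\begin{document}
\title{Matching Tail Bounds for Deviation-of-Information and the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deviation-of-information (DoI) counts the sensor events that a remote monitor has not yet learned of. Known tail bounds of the peak DoI concern fixed sampling rules and do not tell how far these rules are from the optimum. We contribute matching upper and lower bounds for tandem queues with independent, log-concave inter-event and service times. We assume a bottleneck queue and a mild condition that Poisson events always meet. In the tail, tuned time- and event-triggered systems come within a constant number of events of the best DoI quantile of any causal policy, even one with feedback. A new trigger, which needs no feedback and adds elapsed time and event count with suitable weights, attains the optimal violation probability up to a factor $1+o(1)$ as the DoI threshold $x$ grows. For Poisson events and one exponential queue, the best factor without feedback is $1+\Theta(x^{-\eta_0})$ with an explicit $\eta_0$. There, signal-agnostic schedules and event thresholds asymptotically lose at least a factor $e$.
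\end{abstract}

\section{Introduction}
We study a sensor that counts random events and reports its count to a monitor through a network of queues. A time-triggered sensor reports periodically, and an event-triggered sensor reports after a fixed number of events. The monitor lags behind, and the size of this lag just before an update arrives is the peak deviation-of-information (DoI) $\Phi(n)$.

The metric is due to Noroozi and Fidler~\cite{source}, whose main theorem bounds $\Pp[\Phi(n)>x]$ for both systems. Evaluating these bounds, they observe that the two systems reach about the same minimal DoI, and that event triggering does so at a lower utilization. Upper bounds cannot prove such a comparison. They also leave open whether another policy does better, in particular one that knows the state of the network.

We first sharpen the theorem of~\cite{source} under its own assumptions. For random inter-event times and a fixed Chernoff parameter, the gain is a factor of order $\sqrt{x}$ (Lem.~\ref{lem:general}).

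Our main result, Th.~\ref{th:main}, concerns tandems of $H$ queues with independent, log-concave inter-event and service times, subject to a bottleneck condition and a mild regularity condition. We identify a function $p(x)$ that no causal policy can undercut, with or without feedback. For large $x$, time- and event-triggered systems attain $p(x)$ up to one event and a factor $40(H+1)$. A new \emph{additive trigger} attains $(1+o(1))p(x)$ without any feedback, and this extends to phase-type service times. The sampler is tuned to $x$ and to the distributions of the model.

For Poisson events and one exponential queue we also determine what feedback and signal-awareness are worth (Th.~\ref{th:mm}). In units of $p(x)$, the best violation probabilities as $x\to\infty$ are the following.
\begin{center}
\begin{tabular}{ll}
\hline
with feedback & $1$\\
signal-aware, no feedback & $1+\Theta(x^{-\eta_0})$\\
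signal-agnostic, no feedback & $e+o(1)$\\
event-triggered & at least $e-o(1)$\\
bounds of~\cite{source} & $\Omega(x)$\\
\hline
\end{tabular}
\end{center}

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:stat} derives the lemmas from which the theorems of Sec.~\ref{sec:doi} follow. Sec.~\ref{sec:concl} concludes.

\section{Related Work}
\label{sec:related}
Our starting point is~\cite{source}, from which we take the model, the metric, and the max-plus approach. The follow-up~\cite{hybrid} equips the event trigger with a minimal and a maximal update interval and reports that the latter is beneficial. This is the closest precedent of a trigger that combines time and events. We are not aware of an earlier converse or optimality result for the tail of the peak DoI.

The DoI of a counting process is a form of version age~\cite{yates}. Its time average for Poisson events and an exponential queue is computed in~\cite{wang} for periodic, threshold, and zero-wait sampling. Optimal signal-aware sampling of a Wiener process is found in~\cite{sun}, for the mean-square error and with acknowledgements. For the age-of-information (AoI), the period is optimized against tail bounds in~\cite{champati}. Zero-wait sampling is known to minimize average peak age penalties~\cite{bedewy}. The underlying observation, that a peak age contains two service times, is also the basis of our converse.

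Union bounds of the network calculus~\cite{chang} can be tightened by martingales in single queues~\cite{kingman,ciucu}, and polynomial-exponential bounds for tandems are given in~\cite{mehri}. These works take the arrival process as given, whereas we optimize over it.

Several of our tools are classical. The square-root correction of Chernoff's bound is due to Bahadur and Ranga Rao~\cite{bahadur}, and log-concavity is a known route to uniform saddlepoint estimates~\cite{jensen}. We use Wald's identity~\cite{wald}, and H\"older's inequality in the way it is used to trade off the two errors of a hypothesis test.

\section{Sensor Model and Performance Metrics}
\label{sec:model}
\subsection{Sensor Model}
Events occur at times $E(j)=I(1)+\dots+I(j)$, where the $I(j)>0$ are independent and identically distributed (iid). The signal is $C(t)=\max\{j\ge0:E(j)\le t\}$. Message $n\ge1$ enters the network at time $A(n)$, carries $C(A(n))$, and leaves at time $D(n)$. Time triggering means $A(n)=nw$, and event triggering means $A(n)=E(n\alpha)$ with $\alpha\in\mathbb N$.

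\begin{definition}[Policies]
A policy is \emph{causal} if each $A(n)\ge A(n-1)$ is a finite stopping time with respect to the signal, an independent random seed, and the service times of messages $1,\dots,n-1$. These service times may be known in advance. A policy is \emph{feedback-free} if it uses only the signal and the seed, and it is a \emph{signal-agnostic schedule} if it uses only the seed.
\end{definition}

\subsection{Definition of Performance Metrics}
The delay is $T(n)=D(n)-A(n)$, the peak AoI is $\Delta(n)=D(n+1)-A(n)$, and the peak DoI is $\Phi(n)=C(D(n+1))-C(A(n))$. Throughout, $x$ is an integer threshold and $m=x+1$. Let $G(n)=E(C(A(n))+m)-A(n)$ be the time from sample $n$ until the $m$th following event. Then
\begin{equation}
\Phi(n)>x \iff \Delta(n)\ge G(n). \label{eq:iff}
\end{equation}
We write $\M_X(\theta)=\Ex[e^{\theta X}]$ and $\gamma(\theta)=-\ln \M_I(-\theta)$. The function $\gamma$ is increasing and concave, and strictly concave unless $I$ is constant.

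\section{Tail Statistics}
\label{sec:stat}
\subsection{Queueing Model}
A max-plus server satisfies $D(n)\le\max_{1\le\nu\le n}\{A(\nu)+S(\nu,n)\}$ for a service process $S$. For such servers, with network randomness independent of the signal, \cite[Th.~1]{source} bounds $\Pp[\Phi(n)>x]$ by
\begin{equation}
\M_\Delta(\theta)\M_J(-\theta)e^{-\gamma(\theta)x}
\quad\text{and}\quad
\M_T(\theta)e^{-\gamma(\theta)(m-\alpha)} \label{eq:old}
\end{equation}
for time and event triggering, respectively. Here $\theta>0$, $\alpha\le m$, and $J$ is the residual inter-event time at $A(n)$.

\begin{lemma}[General servers]
\label{lem:general}
Let $\kappa_j=\sup_t e^{\gamma(\theta)j-\theta t}\Pp[E(j)\le t]$. The bounds~\eqref{eq:old} remain valid after multiplication by $\kappa_x$ and $\kappa_{m-\alpha}$, respectively. In the event-triggered case no smaller factor is valid for all servers. We have $\kappa_j\le1$, and $\kappa_j=O(j^{-1/2})$ for fixed $\theta$ unless $I$ is constant. For Poisson events of rate $\lambda$ and $j\ge2$, $\kappa_j\le(1+\lambda/\theta)/\sqrt{2\pi(j-1)}$.
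\end{lemma}
\begin{proof}
If $Z$ is independent of $E(j)$, conditioning on $Z$ gives $\Pp[Z\ge E(j)]\le\kappa_j\M_Z(\theta)e^{-\gamma(\theta)j}$. By~\eqref{eq:iff}, the first claim follows with $Z=\Delta(n)-J$, $j=x$, and with $Z=T(n+1)$, $j=m-\alpha$. A server that delays every message by a constant $t$ shows that $\kappa_{m-\alpha}$ cannot be lowered.

Tilt the law of $I$ by $e^{-\theta I}$ and denote the new expectation by $\tilde\Ex$. Then $\kappa_j=\sup_t\tilde\Ex[e^{-\theta(t-E(j))};E(j)\le t]\le1$. By the Berry--Esseen theorem, every unit interval has tilted probability $O(j^{-1/2})$. Summing over unit intervals below $t$ gives $\kappa_j=O(j^{-1/2})$. In the Poisson case the tilted density of $E(j)$ is at most $(\lambda+\theta)/\sqrt{2\pi(j-1)}$ by Stirling's formula, and $e^{-\theta(t-s)}$ integrates to $1/\theta$ over $s\le t$.
\end{proof}

Lower bounds need more structure. From now on the network is an initially empty tandem of $H$ work-conserving first-in first-out queues. Message $n$ has service time $L_h(n)>0$ at queue $h$. All service times are independent of each other and of the signal, and those of queue $h$ have the same law. We abbreviate $\M_h=\M_{L_h}$. Unfolding the queueing recursion gives
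\begin{align}
D(n)&=\max_{1\le\nu\le n}\{A(\nu)+S(\nu,n)\},\label{eq:maxplus}\\
S(\nu,n)&=\max_{\nu=n_0\le\dots\le n_H=n}\ \sum_{h=1}^H\sum_{i=n_{h-1}}^{n_h}L_h(i).\nonumber
\end{align}
Let $S_k$ be a copy of $S(1,k)$ that is independent of everything else. It is the maximum of $N_k=\binom{k+H-2}{H-1}\le H^{k-1}$ \emph{path sums}. Each path sum has $k+H-1$ terms, at least one from every queue. Our benchmark is
\begin{equation}
p(x)=\Pp[S_2\ge E(x+1)].
\end{equation}

\begin{lemma}[Converse]
\label{lem:converse}
Let $I$ be new better than used (NBU), i.e., $\Pp[I>s+t]\le\Pp[I>s]\Pp[I>t]$ for $s,t\ge0$. Then every causal policy has $\Pp[\Phi(n)>x]\ge p(x)$ for all $n\ge1$.
\end{lemma}
\begin{proof}
Suppose first that $A(n)$ takes countably many values. Condition on its value and on the information available at that time, and let $s$ be the time since the last event. The residual inter-event time has the law of $I-s$ given $I>s$, and later inter-event times are iid. By NBU, $G(n)$ is stochastically at most $E(m)$. A general $A(n)$ is rounded up to multiples of $2^{-i}$. As $C$ is right-continuous, the resulting values of $G(n)$ converge almost surely, which preserves the stochastic order.

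By~\eqref{eq:maxplus}, $\Delta(n)\ge S(n,n+1)$. By causality, $S(n,n+1)$ is independent of $G(n)$. Now apply~\eqref{eq:iff}.
\end{proof}

\subsection{Statistical Characterization}
We make three assumptions.
\begin{itemize}
\item[(A1)] $I$ has a log-concave density. Each $L_h$ has a log-concave density or is constant.
\item[(A2)] There is a bottleneck queue $b$. That is, for some $\theta_0<\theta_{\max}=\sup\{\theta:\M_b(\theta)<\infty\}$ we have $\M_h(\theta)\le\M_b(\theta)$ for all $h$ and all $\theta\ge\theta_0$.
\item[(A3)] Either $\theta_{\max}<\infty$, or there is $d$ such that $\Pp[I\le t]\ge t^d$ for all small $t>0$.
\end{itemize}
Exponential, Erlang, and uniform laws satisfy (A1). Assumption (A2) holds for a single queue, for identical queues, and for any tandem of Erlang queues. Poisson events satisfy (A3) for any service times.

A log-concave density has an exponential moment and is NBU, and log-concavity is preserved by convolution. We also use~\cite[Lem.~5.5]{lovasz}: a log-concave density $g$ on $\mathbb R$ with mean $a$ and variance $s^2$ satisfies
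\begin{equation}
\sup g\le 1/s,\qquad g(a)\ge1/(8s).\label{eq:lv}
\end{equation}
For $0<\theta<\theta_{\max}$ define the strictly convex function
\begin{equation*}
\psi(\theta)=\ln\M_b(\theta)+\sum_{h=1}^H\ln\M_h(\theta)-m\gamma(\theta)-\ln\theta .
\end{equation*}
Let $\theta_x$ be its minimizer, which exists by the next lemma, and set
\begin{equation*}
R=\M_b(\theta_x),\quad \Psi=\theta_xe^{\psi(\theta_x)},\quad B=\frac{e^{\psi(\theta_x)}}{\sqrt{\psi''(\theta_x)}}.
\end{equation*}
Note that $R>1$ and
\begin{equation}
R^2e^{-\gamma(\theta_x)m}\le\Psi.\label{eq:RPsi}
\end{equation}
We call $x\ge1$ \emph{admissible} if $\theta_x\ge\theta_0$ and $\Psi\le(H+1)^{-2}$.

\begin{lemma}[Path probabilities]
\label{lem:path}
Assume (A1)--(A3). The minimizer $\theta_x$ exists. As $x\to\infty$, we have $\theta_x\to\theta_{\max}$, $R\to\infty$, and $\Psi\to0$ exponentially, so that all large $x$ are admissible. For admissible $x$, write $\theta=\theta_x$ and $\gamma=\gamma(\theta_x)$. Then $p(x)\ge B/8$, and for all $k\ge1$, $j\ge m/3$, and $t\in\mathbb R$,
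\begin{equation}
\Pp[S_k\ge E(j)+t]\le\sqrt3\,B\,N_kR^{k-2}e^{\gamma(m-j)-\theta t}.\label{eq:path}
\end{equation}
\end{lemma}
\begin{proof}
\paragraph{Saddlepoint}
Clearly $\psi\to\infty$ as $\theta\to0$. If $\theta_{\max}<\infty$, log-concavity implies that $e^{\theta_{\max}t}$ times the density of $L_b$ is non-decreasing on its unbounded support. Hence $\M_b(\theta)\to\infty$ as $\theta\uparrow\theta_{\max}$. If $\theta_{\max}=\infty$, then (A3), the inequality $\M_I(-\theta)\ge e^{-1}\Pp[I\le1/\theta]$, and Jensen's inequality give
\begin{equation}
\gamma(\theta)=O(\ln\theta),\qquad \ln\M_b(\theta)\ge\theta\Ex[L_b].\label{eq:growth}
\end{equation}
In both cases $\M_b$ and $\psi$ diverge at $\theta_{\max}$, so $\theta_x$ exists.

For fixed $\theta_1\in(0,\theta_{\max})$ we have $\psi'(\theta_1)\to-\infty$ as $x\to\infty$. Thus $\theta_x\to\theta_{\max}$ and $R\to\infty$. The function $\psi(\theta)+\ln\theta$ is convex and has slope $1/\theta_x$ at $\theta_x$. Therefore $\Psi\le e\,\theta_1e^{\psi(\theta_1)}$ once $\theta_x\ge\theta_1$, and the right side decays exponentially in $x$.

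\paragraph{Bounds}
Let $W$ be a path sum, and tilt the probability measure by $e^{\theta(W-E(j))}$. The summands remain independent and log-concave. Let $\xi$ be an independent exponential variable of rate $\theta$. Under the tilted measure, $Y=W-E(j)-\xi$ has the log-concave density
\begin{equation*}
g(t)=\theta\,\tilde\Ex\bigl[e^{-\theta(W-E(j)-t)};\,W-E(j)\ge t\bigr].
\end{equation*}
Undoing the tilt gives
\begin{equation}
\Pp[W\ge E(j)+t]=\M_W(\theta)e^{-\gamma j-\theta t}g(t)/\theta.\label{eq:tilt}
\end{equation}
The mean and the variance of $Y$ are the first two derivatives of $\ln\M_W(\theta)-j\gamma(\theta)-\ln\theta$.

Take $j=m$ and the path sum of $S_2$ that has two terms from queue $b$. Then $Y$ has mean $\psi'(\theta)=0$ and variance $\psi''(\theta)$. So~\eqref{eq:lv} and~\eqref{eq:tilt} give $p(x)\ge B/8$.

Any path sum has a term from every queue, so for $j\ge m/3$ the variance of $Y$ is at least $\psi''(\theta)/3$. For a path sum of $S_k$, (A2) gives $\M_W(\theta)\le R^{k-2}\Psi e^{\gamma m}$. We insert this and~\eqref{eq:lv} into~\eqref{eq:tilt} and sum over the $N_k$ paths to obtain~\eqref{eq:path}.
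\end{proof}

\subsection{The Additive Trigger}
Unless stated otherwise, $\theta=\theta_x$ and $\gamma=\gamma(\theta_x)$ from here on.

\begin{definition}[Additive trigger]
Let
\begin{equation*}
\tau_0=\min\{j\ge1:\gamma j+\theta E(j)\ge2\ln R\}
\end{equation*}
and $\tau=\min\{\tau_0,\lceil m/2\rceil\}$. The sensor sends a message at event $\tau$, resets its clock and its counter, and repeats.
\end{definition}

Two quantities govern the performance of this rule:
\begin{equation*}
U=\Ex[e^{-\theta E(\tau)}],\qquad V=\Ex[e^{\gamma\tau}].
\end{equation*}
A small $U$ means that the queues have time to drain between messages. A small $V$ means that few events accumulate before a message is sent. An event threshold has $UV=1$, so it can only trade one against the other. The additive trigger achieves $UV\to0$, because it waits long when events are rare and reacts early to a burst.

Let $u$ solve $\gamma(u\theta)=(1-u)\gamma(\theta)$. The difference of the two sides increases in $u$, is negative at $0$, and is positive at $1/2$ by strict concavity. Hence $u$ is unique, and $\eta=1-2u$ lies in $(0,1)$.

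\begin{lemma}[Additive trigger]
\label{lem:add}
Assume (A1)--(A3) and let $\delta=R^{-\eta}+\sqrt\Psi$. Then $RU\le\delta$ and $V/R\le e^\gamma R^{-\eta}$. Both bounds tend to zero as $x\to\infty$.
\end{lemma}
\begin{proof}
By the choice of $u$, $Z_j=e^{(1-u)\gamma j-u\theta E(j)}$ is a martingale with mean one. Since $\tau_0$ is bounded, $\Ex[Z_{\tau_0}]=1$. Let $\zeta=\gamma\tau_0+\theta E(\tau_0)-2\ln R\ge0$ be the overshoot. Then
\begin{align*}
e^{-\theta E(\tau_0)}&=Z_{\tau_0}R^{-1-\eta}e^{-(1-u)\zeta},\\
e^{\gamma\tau_0}e^{-u\zeta}&=Z_{\tau_0}R^{1-\eta}.
\end{align*}
The first identity gives $U\le R^{-1-\eta}+e^{-\gamma\lceil m/2\rceil}$. With~\eqref{eq:RPsi} we get $RU\le\delta$.

Next, condition on $I(1),\dots,I(j-1)$ with $\tau_0\ge j$. Then $\tau_0=j$ iff $I(j)\ge a$, where $\theta a=2\ln R-\gamma j-\theta E(j-1)>-\gamma$. In that case $\zeta=\theta(I(j)-a)$. Given $\tau_0=j$, the overshoot is stochastically at most $\theta I+\gamma$. For $a\ge0$ this is the NBU property, and for $a<0$ it follows from $\theta a>-\gamma$. Thus
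\begin{equation*}
\Ex[e^{-u\zeta}\mid\tau_0]\ge e^{-u\gamma}\M_I(-u\theta)=e^{-\gamma}.
\end{equation*}
The second identity now gives $V\le\Ex[e^{\gamma\tau_0}]\le e^\gamma R^{1-\eta}$.

It remains to show that $\eta\ln R-\gamma\to\infty$. The function $c(\theta)=\gamma(\theta/2)-\gamma(\theta)/2$ is positive and increasing. By concavity,
\begin{equation*}
(1-u)\gamma=\gamma(u\theta)\ge2u\gamma(\theta/2)=u\gamma+2uc(\theta),
\end{equation*}
so that $\eta\ge c(\theta)/(\gamma+c(\theta))$. If $\theta_{\max}<\infty$, then $\gamma$ is bounded, $\eta$ is bounded away from zero, and $R\to\infty$. Otherwise, \eqref{eq:growth} shows that $\eta\ln R=\Omega(\theta/\ln\theta)$ while $\gamma=O(\ln\theta)$.
\end{proof}

\section{DoI Bounds}
\label{sec:doi}
\subsection{Analysis}
\begin{theorem}[Matching DoI bounds]
\label{th:main}
Consider a tandem of $H$ queues under (A1)--(A3), an admissible threshold $x$, and any $n\ge1$.

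(a) Every causal policy has $\Pp[\Phi(n)>x]\ge p(x)\ge B/8$.

(b) The time-triggered system with $w=\ln((H+1)R)/\theta$ and the event-triggered system with $\alpha=\lceil\theta w/\gamma\rceil$ both satisfy, for all integers $i\ge0$,
\begin{align*}
\Pp[\Phi(n)>x+1+i]&\le5(H+1)e^{-\gamma i}B\\
&\le40(H+1)e^{-\gamma i}p(x).
\end{align*}

(c) If $\delta\le1/(2H)$, which holds for all large $x$, the additive trigger satisfies
\begin{equation*}
\Pp[\Phi(n)>x]\le\bigl(1+14e^\gamma R^{-\eta}+28H^2\delta\bigr)\,p(x).
\end{equation*}
The factor in parentheses tends to one as $x\to\infty$.
\end{theorem}

Thus the least violation probability of all causal policies is $(1+o(1))p(x)$, and feedback is not needed to attain it.

For quantiles, let $x_\varepsilon$ be the smallest $x$ with $p(x)\le\varepsilon$. It is admissible for small $\varepsilon$. No causal policy guarantees a DoI below $x_\varepsilon$ with violation probability $\varepsilon$. Both systems in (b), tuned to $x_\varepsilon$, guarantee
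\begin{equation*}
\Phi_\varepsilon=x_\varepsilon+1+\lceil\ln(40(H+1))/\gamma\rceil .
\end{equation*}
The gap stays bounded as $\varepsilon\to0$. Moreover, $\gamma<\theta\Ex[I]$ by Jensen's inequality, so $\alpha\Ex[I]>w$. The event-triggered system therefore gives the same guarantee at a lower utilization.

\begin{proof}
Part (a) is Lem.~\ref{lem:converse} together with Lem.~\ref{lem:path}. For the upper bounds we insert~\eqref{eq:maxplus} into~\eqref{eq:iff} and take a union bound over $k=n+2-\nu\ge1$.

\paragraph{Event-triggered system}
At threshold $x+1+i$, term $k$ is $\Pp[S_k\ge E(j_k)]$ with $j_k=m+1+i+(k-2)\alpha$. Admissibility and~\eqref{eq:RPsi} give $\theta w\le\gamma m/2$, so $j_k\ge m/2$ for all $k$. From $e^{\gamma(\alpha-1)}\le(H+1)R\le e^{\gamma\alpha}$ we obtain
\begin{equation*}
R^{k-2}e^{\gamma(m-j_k)}\le e^{-\gamma i}(H+1)^{2-k}.
\end{equation*}
Since $\sum_{k\ge1}N_kr^{k-1}=(1-r)^{-H}$, the bound~\eqref{eq:path} sums to at most
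\begin{equation*}
\sqrt3\,Be^{-\gamma i}(H+1)(1+1/H)^H\le5(H+1)e^{-\gamma i}B.
\end{equation*}

\paragraph{Time-triggered system}
The time from $A(n)$ until the $(m+1+i)$th following event is $J\ge0$ plus a copy of $E(m+i)$. So term $k$ is at most $\Pp[S_k\ge E(m+i)+(k-2)w]$. As $Re^{-\theta w}=1/(H+1)$, \eqref{eq:path} leads to the same sum.

\paragraph{Additive trigger}
The event sequence regenerates at each $A(n)$. Let $\tau'$ be a copy of $\tau$ and let $X_1,X_2,\dots$ be copies of $E(\tau)$, all independent of each other and of the events. The union bound reads
\begin{align*}
\Pp[\Phi(n)>x]\le{}&\Pp[S_1\ge E(m-\tau')]+p(x)\\
&+\sum_{k\ge3}\Pp[S_k\ge E(m)+X_1+\dots+X_{k-2}].
\end{align*}
The term $k=2$ is exactly $p(x)$. We have $m-\tau'\ge\lfloor m/2\rfloor\ge m/3$, so we can apply~\eqref{eq:path} conditionally on $\tau'$ and on the $X_l$. This gives
\begin{equation}
\Pp[\Phi(n)>x]-p(x)\le\sqrt3B\Bigl(\frac VR+\sum_{k\ge3}H^{k-1}(RU)^{k-2}\Bigr).\label{eq:excess}
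\end{equation}
By Lem.~\ref{lem:add}, the parenthesis is at most $e^\gamma R^{-\eta}+2H^2\delta$, which tends to zero. Finally, $\sqrt3B\le14p(x)$.
\end{proof}

The service times need to be log-concave only up to constants.

\begin{corollary}
Let $I$ and $L_1',\dots,L_H'$ satisfy (A1)--(A3). Suppose that the actual service times satisfy, for some $c\ge1$ and all $h$ and $t$,
\begin{equation*}
c^{-1}\Pp[L_h'\ge t]\le\Pp[L_h\ge t]\le c\,\Pp[L_h'\ge t].
\end{equation*}
Then the additive trigger tuned to the $L_h'$ attains $(1+o(1))p(x)$ as $x\to\infty$, uniformly in $n$, where $p$ refers to the actual service times. In particular, this holds for any tandem with phase-type service times and any log-concave density of $I$.
\end{corollary}
\begin{proof}
Replace the terms of a path sum one at a time, conditioning on the others. This shows that~\eqref{eq:path} holds with an extra factor $c^{k+H-1}$, and that $p(x)\ge c^{-H-1}B/8$. The right side of~\eqref{eq:excess} becomes
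\begin{equation*}
\sqrt3c^HB\Bigl(\frac VR+\sum_{k\ge3}(cH)^{k-1}(RU)^{k-2}\Bigr),
\end{equation*}
which is $o(p(x))$. A phase-type tail is asymptotic to a constant times $t^{l-1}e^{-\mu t}$ for some $l\in\mathbb N$ and $\mu>0$, see, e.g.,~\cite{ruin}. It is therefore within a constant factor of an Erlang tail.
\end{proof}

\subsection{Exponential Events, Exponential Service}
Now let the events be Poisson with rate $\lambda$, and let the network be one queue with exponential service times $L(n)$ of rate $\mu$. Put $q=\lambda/(\lambda+\mu)$ and $z=(1-q)m$. Then
\begin{equation}
p(x)=q^m(1+z).\label{eq:pmm}
\end{equation}
Define the \emph{penalty} of a policy as $\sup_n\Pp[\Phi(n)>x]/p(x)$. The policy may depend on $x$. Let $\eta_0=1-2u_0$, where $u_0\in(0,1/2)$ solves
\begin{equation*}
1+u_0\mu/\lambda=(1+\mu/\lambda)^{1-u_0}.
\end{equation*}

\begin{theorem}[Value of feedback and of signal-awareness]
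\label{th:mm}
For Poisson events and one exponential queue, the following holds as $x\to\infty$.

(a) Zero-wait sampling, $A(n+1)=D(n)$, has penalty $1$.

(b) The least penalty of feedback-free policies is $1+\Theta(x^{-\eta_0})$. The additive trigger attains this order.

(c) The least penalty of signal-agnostic schedules is $e+o(1)$, and time triggering attains it. Event triggering has penalty at least $e-o(1)$.

(d) If time triggering has bounded penalty, then $w=\ln x/\mu+O(1)$. If event triggering has bounded penalty, then $\alpha=\ln x/\ln(1/q)+O(1)$.
\end{theorem}

Both systems can achieve a bounded penalty, by Th.~\ref{th:main}(b) at threshold $x-1$ and~\eqref{eq:pmm}. By (d), the optimal utilizations of event and time triggering have the limiting ratio
\begin{equation}
(\lambda/\mu)\ln(1+\mu/\lambda)<1.\label{eq:ratio}
\end{equation}

For comparison, $\Delta(n)\ge L(n)+L(n+1)$ implies that both bounds in~\eqref{eq:old} are at least $\M_L(\theta)^2e^{-\gamma(\theta)m}$, for any $\theta$, $w$, and $\alpha$. With $v=1-\theta/\mu$, this is at least $q^mv^{-2}e^{zv}\ge q^m(ez/2)^2$. So those bounds exceed $p(x)$ by a factor $\Omega(x)$.

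\begin{proof}
Zero-wait sampling has $\Delta(n)=L(n)+L(n+1)$, which proves (a).

\paragraph{Additive trigger}
The saddlepoint equation is $2/(\mu-\theta)=m/(\lambda+\theta)+1/\theta$. Hence $\mu-\theta_x=\Theta(1/x)$ and $R=\Theta(x)$. By the implicit function theorem, $\eta=\eta_0+O(1/x)$. As $\gamma$ is bounded and $\Psi$ decays exponentially, Th.~\ref{th:main}(c) gives the upper bound in (b).

\paragraph{Feedback-free policies}
Fix $n$ and write $G=G(n)$, $X=A(n+1)-A(n)$, and $X'=\min\{X,G\}$. Let $K\le m$ be the number of events in $(A(n),A(n)+X']$. Put $U'=\Ex[e^{-\mu X'}]$ and $V'=\Ex[q^{-K}]$. Optional stopping of the exponential martingale of the Poisson process, which is bounded up to $X'$, gives
\begin{equation}
\Ex\bigl[(1+a/\lambda)^Ke^{-aX'}\bigr]=1\quad\text{for all }a>0.\label{eq:os}
\end{equation}
For $a=u_0\mu$, H\"older's inequality yields $U'^{\,u_0}V'^{\,1-u_0}\ge1$. Consequently,
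\begin{equation}
V'\ge z^{1-\eta_0}\quad\text{or}\quad U'\ge z^{-1-\eta_0}.\label{eq:dich}
\end{equation}
We show that the first case harms message $n$ and the second harms message $n+1$.

We have $\Delta(n)\ge\max\{L(n),X'\}+L(n+1)$. So $\Phi(n)>x$ holds on the event $\{L(n)+L(n+1)\ge G\}$, which has probability $p(x)$. It also holds on the disjoint event
\begin{equation*}
\{L(n+1)\ge G-X',\ L(n)+L(n+1)<G\}.
\end{equation*}
Given the signal and the seed, this event has probability $e^{-\mu(G-X')}F(X')$ by memorylessness, where $F$ is the distribution function of $S_2$. Given the past at time $A(n)+X'$, the mean of $e^{-\mu(G-X')}$ is $q^{m-K}$. Further, $F(1/\mu)=1-2/e>1/4$, and~\eqref{eq:os} with $a=\mu$ gives $\Ex[q^{-K};\mu X'\le1]\le e$. Hence
\begin{equation}
\Pp[\Phi(n)>x]\ge p(x)+q^m(V'-e)/4.\label{eq:harm1}
\end{equation}

Next, $\Delta(n+1)\ge(L(n)-X)^++L(n+1)+L(n+2)$. The first term is exponential with probability $\Ex[e^{-\mu X}]\ge U'-q^m$ and zero otherwise. It is independent of $G(n+1)$. Since
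\begin{equation*}
\Pp[S_3\ge E(m)]-p(x)=\tbinom{m+1}{2}q^m(1-q)^2\ge q^mz^2/2,
\end{equation*}
we get
\begin{equation}
\Pp[\Phi(n+1)>x]\ge p(x)+q^mz^2(U'-q^m)/2.\label{eq:harm2}
\end{equation}
By~\eqref{eq:dich}--\eqref{eq:harm2}, the penalty is at least $1+(1/4-o(1))z^{-\eta_0}$. This proves (b).

\paragraph{Event-triggered system}
We begin with an inequality for all feedback-free policies. Represent the server by an independent Poisson clock of rate $\mu$, each tick of which removes one message if there is one. Now let $K=C(A(n+1))-C(A(n))$, and suppose $K<m$.

For $0\le j\le n$, consider the event that the clock does not tick in $(A(n+1-j),A(n+1)]$ and then ticks exactly $j$ times until $A(n)+G(n)$. On this event at least $j+1$ messages are present at $A(n+1)$, so $\Phi(n)>x$. These events are disjoint. The probability of exactly $j$ ticks before $l$ sensor events is $\binom{l+j-1}{j}q^l(1-q)^j$, and the binomial coefficient is at least $l^j/j!$. Thus
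\begin{multline}
\Pp[\Phi(n)>x]\ge\sum_{j=0}^n\Ex\Bigl[e^{-\mu(A(n+1)-A(n+1-j))}\\
\cdot q^{m-K}\frac{((1-q)(m-K))^j}{j!};\,K<m\Bigr].\label{eq:ticks}
\end{multline}

For event triggering with $\alpha\ge m$ the violation is certain. For $\alpha<m$, we have $K=\alpha$ and the exponential factor has mean $q^{\alpha j}$. As $n\to\infty$, the sum tends to $q^{m-\alpha}e^y$ with $y=(1-q)(m-\alpha)q^\alpha$. If $\alpha\ge\sqrt m$, the penalty diverges. Otherwise it is at least $(1-o(1))e^y/y$. Now $e^y/y\ge e$, and $e^y/y$ is bounded only if $\ln y$ is bounded. This proves the claims on event triggering in (c) and (d).

\paragraph{Signal-agnostic schedules}
We may assume that the penalty is bounded. Fix an integer $r\ge2$, let $n\ge r$, and put $X_i=A(i)-A(i-1)$ and $Y_i=\min\{X_i,\sqrt m\}$.

Condition on the seed. Then $K$ is Poisson with mean $\lambda X_{n+1}$. For any $f\ge0$ we have $\Ex[q^{-K}f(K)]=e^{\mu X_{n+1}}\Ex[f(K')]$, where $K'$ is Poisson with mean $(\lambda+\mu)X_{n+1}$. If $X_{n+1}\le\sqrt m$, then $K'\le m^{3/4}$ with probability $1-o(1)$, uniformly. So the conditional value of term $j\le r$ of~\eqref{eq:ticks} is at least
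\begin{equation}
(1-o(1))\,q^m\frac{z^j}{j!}\exp\Bigl(\mu Y_{n+1}-\mu\sum_{i=0}^{j-1}Y_{n+1-i}\Bigr),\label{eq:term}
\end{equation}
provided that $X_{n+1}$ and the other intervals involved are at most $\sqrt m$.

If $X_{n+1}>\sqrt m$, then $\Delta(n)\ge\sqrt m+L(n+1)$. The same computation shows that~\eqref{eq:term} with $j=0$ still bounds the conditional violation probability from below, for any $n\ge1$. A bounded penalty therefore forces $\Pp[X_i>\sqrt m]=O(me^{-\mu\sqrt m})$ uniformly in $i\ge2$. For $j\ge1$ the exponential in~\eqref{eq:term} is at most one. Dropping the proviso thus changes the expectation by only $o(q^m)$.

We now average over the seed and over $n=r,\dots,N$, and apply Jensen's inequality to each term. Let $N\to\infty$ along a subsequence on which the average of the $\Ex[Y_i]$ converges to some $\bar Y$. With $y=ze^{-\mu\bar Y}$, the penalty is at least
\begin{equation}
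(1-o(1))\sum_{j=0}^r\frac{y^{j-1}}{j!}-o(1).\label{eq:final}
\end{equation}
For $y>4$ the sum exceeds $3$. For $0<y\le4$ it approaches $e^y/y\ge e$ with an error that vanishes uniformly as $r\to\infty$. This proves the lower bound in (c).

For time triggering with bounded penalty, the estimate of $\Pp[X_i>\sqrt m]$ gives $w\le\sqrt m$, so $\bar Y=w$. Then~\eqref{eq:final} with $r=2$ shows that $\ln y$ is bounded, which completes (d).

\paragraph{Time-triggered system}
Choose $\vartheta=\mu(1-1/z)$ and $w=\ln z/\vartheta$, so that $e^{\vartheta w}=\mu/(\mu-\vartheta)$. The stationary delay of this D$|$M$|$1 queue is exponential with rate $\vartheta$, and it stochastically dominates the delays of the initially empty queue~\cite{asmussen}. With $\Delta(n)=w+T(n+1)$ and~\eqref{eq:iff},
\begin{equation}
\Pp[\Phi(n)>x]\le e^{\vartheta w}\Bigl(\frac{\lambda}{\lambda+\vartheta}\Bigr)^m=zq^m\Bigl(1-\frac1m\Bigr)^{-m}.\label{eq:dm1}
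\end{equation}
The right side is $(e+o(1))p(x)$, which completes (c).
\end{proof}

\subsection{Numerical Results}
We evaluate the formulas for the parameters of~\cite{source}: $\lambda=0.5$, $\mu=0.25$, and $\varepsilon=10^{-6}$. For $\alpha=8$, the event-triggered bound of~\cite{source} guarantees a DoI of $53$. Lem.~\ref{lem:general} with $\theta=0.22$ lowers this to $49$. Time triggering with $w\approx11.5$ guarantees $43$ by~\eqref{eq:dm1}. Since $p(39)\approx1.3\cdot10^{-6}$, no causal policy can guarantee less than $40$.

The limiting utilization ratio~\eqref{eq:ratio} is $0.81$. This is close to the ratio $0.25/0.325\approx0.77$ found numerically in~\cite{source}.

For these parameters $\eta_0\approx0.05$, and for $\mu=10\lambda$ we have $\eta_0\approx0.28$. Hence feedback loses its value only slowly when events are frequent relative to the service rate. By Th.~\ref{th:mm}(b), no other feedback-free policy converges at a faster order.

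\section{Conclusions}
\label{sec:concl}
We complemented the DoI bounds of~\cite{source} with a converse for all causal policies, and we matched this converse for log-concave tandems under (A1)--(A3). Time and event triggering are both within a constant number of events of the optimal quantile, and event triggering gives this guarantee at a lower utilization. The additive trigger attains the optimal violation probability asymptotically without feedback. For Poisson events and one exponential queue, its rate of convergence is of the best possible order, and neither classical trigger is asymptotically optimal. Our optimality results concern the per-update peak DoI and independent, light-tailed service times. Correlated or heavy-tailed service remains open.

\end{document}
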